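# Sharp limits of quadruply robust mediation analysis: a fifth-order rate and a correlation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model quadruply robust (MQR) estimator of Qi and Zhang (2026) tolerates incorrect propensity and outcome models. In that scenario it needs a linear mediator mean, and its error bound charges the product $e_\mu e_\pi e_m$ of the outcome, propensity and mediator-mean approximation errors. We determine how far this can be improved. First, under regularity and growth conditions and a common sparsity bound, we find the minimax rate in terms of all six approximation errors. The cubic term is replaced by the fifth-order term $e_\mu e_\pi^2e_m^2$, which MQR attains and no estimator can reduce. Second, for bounded data of fixed dimension, we show that this term disappears if given features have a correlation with the mediator mean above a constant multiple of $e_\pi$. This gives root-$N$ estimation on a class strictly larger than that of MQR. For a quadratic feature and at least two mediators, we prove that the threshold is sharp up to constants and find the minimax rate below it.

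## 1 Introduction

Natural direct and indirect effects depend on a cross-world mean, whose estimation involves several nuisance functions. Multiply robust methods remain valid when some of these functions are modeled incorrectly. To the three known scenarios of validity, Qi and Zhang (2026) added a fourth, in which the propensity and outcome models may both fail.

The fourth scenario relies on a conditional density ratio, which must be learned without a correct propensity score. For this purpose their MQR estimator assumes that the mediator mean is linear. We ask what it costs to drop this assumption, and what can replace it.

**Problem setup.** We observe $N$ independent copies of $(Y,A,X,M)$. The treatment $A$ is binary, the covariate $X\in\mathbb R^{d_1}$ has first entry $1$, and $M\in\mathbb R^{d_2}$ is the mediator. Put $S=(X^\top,M^\top)^\top$ and $d=d_1+d_2$, and define

$$\pi(X)=P(A=1\mid X),\qquad q(S)=\frac{f(M\mid A=0,X)}{f(M\mid A=1,X)},\qquad \mu(S)=E[Y\mid A=1,S],$$

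$$m(X)=E[M\mid A=0,X],\qquad \tau(X)=E[\mu(S)\mid A=0,X].$$

The target is $\theta=E[\tau(X)]$, which equals $E[Y(1,M(0))]$ under the usual identification conditions. We also write $\tau_n(X)=E[\mu^*(S)\mid A=0,X]$, where $\mu^*$ is the linear outcome fit defined in Section 2.

The working models are logistic for $\pi$, log-linear for $q$, and linear for $\mu,\tau_n,\tau$. For each of these functions $h$, let $e_h$ be its $L_6(P)$ distance from its model. For the mediator mean, let

$$e_m=\inf_\Phi\sup_{\|v\|=1}\|v^\top\{m(X)-\Phi^\top X\}\|_6 .$$

Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L_p(P)$ norm. The minimax error over a class $\mathcal P$ is

$$\mathfrak R_N(\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P\big(|\hat\theta-\theta(P)|>r\big)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.$$

**Our contribution.** We give two answers.

- *The minimax rate.* Section 3 treats high-dimensional working models with a common sparsity bound, and gives matching upper and lower bounds for every choice of limits on the six errors. The unavoidable price of a nonlinear mediator mean in the fourth scenario is $e_\mu e_\pi^2e_m^2$.
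- *A correlation threshold.* Section 4 treats bounded data of fixed dimension. Features that explain only a small share of the nonlinearity of $m$ restore the root-$N$ rate, provided their correlation with it dominates $e_\pi$. A matching lower bound, for one quadratic feature, shows that this condition cannot be weakened in general beyond a constant factor.

## 2 Background and Related Works

Triple robustness for $\theta$ originates with Tchetgen Tchetgen and Shpitser (2012). The MQR estimator uses two logistic fits $\pi_a^*,\pi_b^*$, a log-linear fit $q^*$, and linear fits $\mu^*,\tau_n^*,\tau^*$. With $w_1=A/\pi_a^*$ and $w_0=(1-A)/(1-\pi_b^*)$, these population targets solve

$$E[w_1X]=E[X]=E[w_0X],\qquad E[w_1q^*S]=E[w_0S],\tag{2.1}$$

$$E[w_1q^*(Y-\mu^*)S]=0,\tag{2.2}$$

$$E[w_0\pi_b^*(\mu^*-\tau_n^*)X]=0,\qquad E[w_1(1-\pi_a^*)\{q^*(Y-\mu^*)+\tau_n^*-\tau^*\}X]=0 .$$

The estimator $\hat\theta_{\rm MQR}$ (Algorithm 2 of Qi and Zhang, with their theoretical penalty levels) inserts cross-fitted $\ell_1$-penalized estimates into the score

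$$w_1q^*(Y-\mu^*)+w_0(\mu^*-\tau_n^*)+w_1(\tau_n^*-\tau^*)+\tau^* .$$

By (2.1) and (2.2), this score has mean $\theta^*:=E[w_1q^*Y]=E[w_0\mu^*]$. It is unbiased on the union $\mathcal M_{\rm MQR}$ of the following scenarios.

| Scenario | Errors that vanish |
|---|---|
| $\mathcal M_a$ | $e_\pi,\ e_\mu$ |
| $\mathcal M_b'$ | $e_\mu,\ e_{\tau_n}$ |
| $\mathcal M_c''$ | $e_\pi,\ e_q$ |
| $\mathcal M_d'$ | $e_q,\ e_\tau,\ e_m$ |

Throughout, $K$ is a sufficiently large fixed constant.

**Assumption 1 (Regularity).** The targets exist, and:

- (a) $\pi,\pi_a^*,\pi_b^*\in[1/K,1-1/K]$ and $q,q^*\in[1/K,K]$ almost surely;
- (b) $\|v^\top S\|_{\psi_2}\le K\|v\|$ for all $v$, and $E[ASS^\top]\succeq K^{-1}I$;
- (c) $\|Y\|_{\psi_2}\le K$ and $E[A(Y-\mu)^2]\ge1/K$.

The normal equations then bound the coefficients of the linear fits in norm. Moreover, $\operatorname{Var}(A\xi)\ge P(A=0)E[A\xi^2]$ for any $\xi$, and likewise for $1-A$. Hence the regularity conditions of Qi and Zhang hold, with bounded score variance. We use two facts from their paper.

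**Proposition 2.1 (Qi and Zhang, 2026).** *Let Assumption 1 hold.*

*(a) (Their Lemmas A.2 and A.3.) We have*

$$\|\pi_a^*-\pi\|_6+\|\pi_b^*-\pi\|_6\lesssim e_\pi,\quad \|q^*-q\|_6\lesssim e_q+e_\pi e_m,\quad \|\mu^*-\mu\|_6\lesssim e_\mu,\quad e_{\tau_n}\lesssim e_m .$$

*There is also a function $q^0=\exp(S^\top\beta^0)$ with $\|\beta^0\|\lesssim1$ and $\|q^0-q\|_6\lesssim e_q$.*

*(b) (Steps 1 and 2 in the proof of their Theorem 4.1.) Suppose that every target has at most $s\ge1$ nonzero slopes, that $N,d_1,d_2\to\infty$, and that $s\log^2d=O(N)$. Along any such sequence of laws, $\hat\theta_{\rm MQR}-\theta^*=O_p(N^{-1/2}+s\log d/N)$.*

They bound $|\theta^*-\theta|$ by a multiple of $e_\pi(e_{\tau_n}+e_\tau)+e_\mu(e_q+e_\pi e_m)$, and give no lower bound.

The closest lower bounds concern other functionals. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) show that products of two nuisance errors are unavoidable when nuisance estimates are supplied. Gu et al. (2026) and Hu and Simchi-Levi (2026) separate approximation from stochastic errors in partially linear models. Jin et al. (2025) obtain higher-order upper bounds there under assumptions on the treatment noise. Our fifth-order term has a different source: the model for $q$ is exactly correct, but its coefficient cannot be learned.

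Several tools come from earlier work. The random-sign mixtures follow Robins and Ritov (1997) and Robins et al. (2009). The $s\log d/N$ lower bound adapts the method of Cai and Guo (2017). The orthogonality (2.2) is in the tradition of Vermeulen and Vansteelandt (2015), and the role of a linear $m$ parallels Tan (2019). Section 4 uses minimum-distance estimation as in Donoho and Liu (1988). It also uses the idea that a nonlinear first stage can act as an instrument; see, for example, Escanciano et al. (2016).

## 3 The Minimax Rate under Misspecification

### 3.1 An improved bias bound

A nonlinear $m$ moves the coefficient of $q^*$ by $O(e_\pi e_m)$. This displacement stays inside the log-linear model, and (2.2) cancels its first-order effect on $\theta^*$.

**Lemma 3.1 (Bias of MQR).** *Under Assumption 1,*

$$|\theta^*-\theta|\lesssim e_\pi(e_{\tau_n}+e_\tau)+e_\mu e_q+e_\mu e_\pi^2e_m^2 .$$

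### 3.2 Matching upper and lower bounds

Let $\epsilon=(\epsilon_\pi,\epsilon_q,\epsilon_\mu,\epsilon_{\tau_n},\epsilon_\tau,\epsilon_m)\in[0,1]^6$, which may depend on $N$. The class $\mathcal P(\epsilon,s)$ consists of the laws that satisfy Assumption 1, have $e_h\le\epsilon_h$ for all six $h$, and have at most $s$ nonzero slopes in each target.

**Theorem 3.1 (Minimax rate).** *Let $N,d_1,d_2\to\infty$ with $\log d\asymp\log d_1$, $1\le s\le d_1^{1/3}$ and $s\log^2(Nd)\le N$. Then*

$$\mathfrak R_N\{\mathcal P(\epsilon,s)\}\asymp\frac1{\sqrt N}+\frac{s\log d}{N}+\epsilon_\pi\operatorname{median}(\epsilon_\mu,\ \epsilon_\tau,\ \epsilon_{\tau_n}\wedge\epsilon_m)+\epsilon_\mu\epsilon_q+\epsilon_\mu\epsilon_\pi^2\epsilon_m^2 .$$

*The MQR estimator, which uses neither $\epsilon$ nor $s$, attains this rate.*

For example, take $\epsilon_q=\epsilon_{\tau_n}=\epsilon_\tau=0$, $\epsilon_\mu=1$ and $s\log d\lesssim\sqrt N$. If $\epsilon_\pi=\epsilon_m$, root-$N$ estimation is possible exactly when these two errors are $O(N^{-1/8})$. The earlier bound asks for $O(N^{-1/4})$. If both stay bounded away from zero, no estimator is uniformly consistent.

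**Remark 1 (One mediator suffices).** The laws that produce the fifth-order term use a single mediator, whose coefficient in $\mu^*$ is zero. Thus, even for a scalar mediator, linearity of $\tau_n$ cannot in general replace linearity of $m$.

## 4 A Correlation Threshold for the Fourth Scenario

### 4.1 A larger model class

The lower bound above uses a mediator mean whose nonlinearity is hidden from the analyst. We now suppose that part of it is visible. Fix a feature vector $H=h(X)$ that contains $X$. The working models are unchanged.

**Assumption 2 (Bounded data).** The dimensions of $H$ and $M$ are fixed. All entries of $(H,M,Y)$ are bounded by $K$, and $E[(1-A)HH^\top]\succeq K^{-1}I$.

In this section every class is restricted to laws satisfying Assumptions 1 and 2, and constants may depend on $K$ and the dimensions.

Put $f_v(X)=E[v^\top S\mid A=0,X]$. Let $\|\cdot\|_{\rm c}$ be the $L_2$ norm given $A=0$, and let $\Pi$ be the corresponding projection onto the span of $H$. Define

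$$\kappa(P)=\inf_{v:\,f_v\ne0}\frac{\|\Pi f_v\|_{\rm c}}{\|f_v\|_{\rm c}}\in[0,1].$$

A linear $m$ has $\kappa(P)=1$. For a scalar mediator with nonlinear mean, $\kappa(P)^2$ is the fraction of the variance of the nonlinear part of $m$ that $H$ explains among controls.

The unrestricted fourth scenario has a correct density ratio, so we define its outcome fit $\mu^\circ$ by (2.2) with $q$ in place of $q^*$. Let $\mathcal M_d$ consist of the laws for which $q$ is log-linear and both $\tau$ and $E[\mu^\circ\mid A=0,X]$ are linear. It contains $\mathcal M_d'$.

**Theorem 4.1 (Root-$N$ estimation beyond MQR).** *Under Assumptions 1 and 2, there are a constant $c_*>0$ and a single estimator $\hat\theta$ such that*

$$\sup_{P\in\mathcal M_{\rm MQR}\cup\mathcal M_d^+}E|\hat\theta-\theta|\lesssim N^{-1/2},\qquad \mathcal M_d^+:=\{P\in\mathcal M_d:\ e_\pi\le c_*\kappa(P)\}.$$

*If $d_1\ge3$ and $H=(X^\top,X_3^2)^\top$, then $\mathcal M_d^+$ contains laws at which the MQR score is biased, that is, $\theta^*\ne\theta$.*

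None of $e_\pi$, $e_\mu$, $e_m$ has to vanish on $\mathcal M_d^+$, and $H$ need not approximate $m$. The extra information comes from the identity $E[q\mid A=1,X]=1$. Balancing determines the coefficient of $q$ in directions where $m$ is nearly linear, and this identity determines it in directions where $m$ is visibly nonlinear. Together they locate it to within $O_p(N^{-1/4})$, which suffices because this error enters quadratically.

### 4.2 Sharpness of the threshold

Let $\epsilon_\pi,\epsilon_m,\epsilon_\mu\in(0,1]$ and $\kappa\in[0,1]$, all possibly depending on $N$. Let $\mathcal D$ consist of the laws in $\mathcal M_d$ with $e_\pi\le\epsilon_\pi$, $e_m\le\epsilon_m$, $e_\mu\le\epsilon_\mu$ and $\kappa(P)\ge\kappa$.

**Theorem 4.2 (Threshold and minimax rates).** *Let Assumptions 1 and 2 hold, with $d_1\ge3$, $d_2\ge2$ and $H=(X^\top,X_3^2)^\top$. There is a constant $c_1>0$ such that the following hold.*

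*(a) If $\kappa\ge\epsilon_\pi/c_*$, then $\mathfrak R_N(\mathcal D)\asymp N^{-1/2}$.*

*(b) If $\kappa\le c_1\epsilon_\pi$, then, with $1/0=\infty$,*

$$\mathfrak R_N(\mathcal D)\asymp\frac1{\sqrt N}+\epsilon_\mu\epsilon_\pi^3\epsilon_m^3+\min\Big\{\epsilon_\mu\epsilon_\pi^2\epsilon_m^2,\ \frac{\epsilon_\pi}{\kappa\sqrt N}\Big\}.$$

*The upper bounds hold for every feature vector and all fixed dimensions.*

For fixed parameters and $N\to\infty$, there are three regimes.

| Correlation | Order of the minimax error |
|---|---|
| $\kappa=0$ | $\epsilon_\mu\epsilon_\pi^2\epsilon_m^2$ |
| $0<\kappa\le c_1\epsilon_\pi$ | $\epsilon_\mu\epsilon_\pi^3\epsilon_m^3$ |
| $\kappa\ge\epsilon_\pi/c_*$ | $N^{-1/2}$ |

The first row also shows that the fifth-order rate arises whether the nested mean is defined through $\mu^*$ or through $\mu^\circ$.

## 5 Discussion

Under a common sparsity bound and the conditions of Theorem 3.1, MQR is rate optimal for every pattern of approximation errors. Further gains need information of another kind, and a correlation with the mediator mean is enough.

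We have not determined the rate under unequal sparsity levels, or in the constant-factor window between the two parts of Theorem 4.2. The estimators in Section 4 search over a model class. Efficient algorithms and confidence intervals for them remain to be developed.

# Supplementary Material

Section A states the auxiliary lemmas. Sections B and C prove the results of Sections 3 and 4, and Section D proves the auxiliary lemmas.

**Notation.** We write $\langle g\rangle=\frac12\int_{-1}^1g(x)\,dx$ and $\chi(x)=(3x^2-1)/2$, so that $\langle\chi\rangle=0$ and $\langle\chi^2\rangle=1/5$. The coordinates of $m$ are $m_1,m_2,\dots$. The constant $c_0>0$ is absolute and sufficiently small.

## A Auxiliary lemmas

All lower bounds use the standard testing reduction. Suppose two mixtures of $N$-fold product laws from $\mathcal P$ have total variation distance below $1/2$, and that $\theta$ is constant on each, with values $\theta_0$ and $\theta_1$. Then $\mathfrak R_N(\mathcal P)\ge|\theta_0-\theta_1|/2$. We call $|\theta_0-\theta_1|$ the *gap*. It suffices to obtain each summand of a rate separately.

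Unless stated otherwise, the constructions follow these conventions.

- $X=(1,Z_1,\dots,Z_{d_1-1})^\top$, with the $Z_j$ independent and uniform on $[-1,1]$. We put $V=\chi(Z_2)$.
- Mediator densities are relative to the uniform law on $[-1,1]$. Mediators that are not mentioned are independent uniform noise.
- $Y\in\{-1,1\}$ has conditional mean $A\mu$.
- $P_0$ is the law with $\pi=1/2$, uniform mediators and $\mu=0$.

A *kernel* specifies the law of $(A,M,Y)$ given $V$ and a sign $U$. For an even function $u:[-1,1]\to\{-1,1\}$ with $\langle u\rangle=0$, let $P_u$ be the law obtained by setting $U=u(Z_1)$. Let $\bar P$ be the observed law when $U$ is instead an independent, unobserved fair sign.

**Lemma A.1 (Hidden signs).** *There is a prior on $u$ under which the mixture of the $P_u^{\otimes N}$ is within total variation distance $1/10$ of $\bar P^{\otimes N}$.*

For $a,b\in(0,c_0]$ and $\nu\in[0,1/2]$, put

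$$t=ab,\quad \eta(x)=\tanh(tx),\quad g_U=1+U\eta/a,\quad j_V=1+\nu V\chi,\quad k_0=\langle x\eta\rangle,\quad k_1=\langle x\eta\chi\rangle .$$

Given a function $y$ and a number $\ell$, the *basic kernel* has $\pi=(1+aU)/2$, gives $M_1$ the density $g_Uj_V$ in both arms, and sets

$$\mu=\frac1{j_V(M_1)}\Big\{y(M_1)-\frac{\ell\,U}{(1+aU)\,g_U(M_1)}\Big\}.$$

We write $\ell_y=(1-a^2)\langle y\eta\rangle/a$, so that $|\ell_y|\le b\|y\|_\infty$. All choices below have $|\mu|\le1/2$.

**Lemma A.2 (Confounding that imitates mediation).** *Consider the basic kernel.*

*(a) Under $P_u$, we have $q=1$, $e_\pi\le a/2$, $m_1=U(k_0+\nu k_1V)/a$ and $e_m\le2b$. If $\ell=\ell_y$, then $\tau\equiv\langle y(1+\eta)\rangle$.*

*(b) Under $\bar P$, we have $\pi=1/2$, and $M_1$ has density $(1+\eta)j_V$ if $A=1$ and $(1-\eta)j_V$ if $A=0$. Moreover,*

$$q=e^{-2tM_1},\qquad \mu=y(M_1)/j_V(M_1),\qquad m_1=-k_0-\nu k_1V,\qquad \tau\equiv\langle y(1-\eta)\rangle .$$

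Let $C_\pm(y)$ be the covariance of $y(x)$ and $x$ under the density $1\pm\eta$.

**Lemma A.3 (Outcome shapes).** *We have $k_0=t/3+O(t^3)$ and $k_1=2t/15+O(t^3)$. For every $c>0$ there are functions $y_+,y_-,y_3$, bounded by $2c$, such that*

$$C_+(y_+)=C_-(y_-)=0,\qquad C_-(y_+)=-2ck_1,\qquad |\langle y_\pm\eta\rangle|\asymp ct^2,$$

$$C_+(y_3)=C_-(y_3)=0,\qquad |\langle y_3\eta\rangle|\asymp ct^3 .$$

**Targets and regularity.** Every law built below with uniform covariates has $P(A=1)=1/2$. It is invariant under a sign change of any $Z_j$ or any unused mediator. The ratio of the densities of $M$ given $A=0$ and given $A=1$ is either $1$ or $e^{-2tM_1}$.

Substitution in the target equations therefore shows that $\pi_a^*=\pi_b^*=1/2$, that $q^*$ is this ratio, and that $\tau_n^*$ and $\tau^*$ are constant. The fits $\mu^*$ and $\mu^\circ$ involve only the intercept and the mediators in use. In particular, for the basic kernel, $\mu^*$ is the least-squares line for $y$ under the density $1-\eta$.

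The density of each law relative to $P_0$ lies between two positive absolute constants. Hence Assumption 1 holds for large $K$. So does Assumption 2 in fixed dimension, with $H=(X^\top,X_3^2)^\top$.

## B Proofs of the results in Section 3

**Proof of Lemma 3.1.** By (2.2), $\theta^*=E[w_1q^*(\mu-\mu^*)]+E[w_0\tau_n]$. Also $E[w_1q(\mu-\mu^*)]=E[w_1(\tau-\tau_n)]$. Hence

$$\theta^*-\theta=E[w_1(q^*-q)(\mu-\mu^*)]+E[(w_1-1)\tau]+E[(w_0-w_1)\tau_n].$$

By (2.1), linear functions may be subtracted from $\tau$ and $\tau_n$. Conditioning on $X$ and applying Proposition 2.1(a) bounds the last two terms by $O\{e_\pi(e_\tau+e_{\tau_n})\}$.

Replacing $q$ by $q^0$ in the first term costs $O(e_qe_\mu)$. The function $D=\log(q^0/q^*)$ is linear in $S$, with $\|D\|_2\lesssim1$. Thus (2.2) gives

$$E[w_1(q^*-q^0)(\mu-\mu^*)]=-E[w_1q^*(e^D-1-D)(\mu-\mu^*)].$$

For all real $x$ we have $0\le e^x-1-x\lesssim(1+|x|)(e^x-1)^2$. By Hölder's inequality, the last display is at most a constant times

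$$\|1+|D|\|_2\,\|q^0-q^*\|_6^2\,\|\mu-\mu^*\|_6\lesssim(e_q+e_\pi e_m)^2e_\mu$$

in absolute value. Since $e_q\lesssim1$, the lemma follows. ∎

**Proof of Theorem 3.1.** Put $\epsilon'=\epsilon_{\tau_n}\wedge\epsilon_m$.

*Step 1: the upper bound.* Proposition 2.1(a) gives $e_{\tau_n}\lesssim\epsilon'$. With Jensen's inequality it also gives $|e_\tau-e_{\tau_n}|\le\|\tau-\tau_n\|_6\lesssim\epsilon_\mu$. So $e_\tau+e_{\tau_n}$ is bounded by a multiple of the sum of any two of $\epsilon_\mu,\epsilon_\tau,\epsilon'$, and hence by a multiple of their median.

Lemma 3.1 and Proposition 2.1(b) now give the stated rate in probability along every sequence of laws in the class. This is equivalent to a uniform bound.

*Step 2: the term $N^{-1/2}$.* Compare $P_0$ with the law that differs from it only by having $\mu\equiv c_0/\sqrt N$. The $\chi^2$ divergence per observation is at most $c_0^2/N$, and the gap is $c_0/\sqrt N$.

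In Steps 3–5 we compare $P_u$ with $\bar P$ through Lemma A.1. Each target has at most one nonzero slope.

*Step 3: the term $\epsilon_\mu\epsilon_q$.* Let $b=c_0\epsilon_q$, $c=c_0\epsilon_\mu$ and $\pi=1/2$. Give $M_1$ the density $1$ if $A=1$ and $1+bU\chi$ if $A=0$, and set $\mu=cU\chi(M_1)$. Then $\bar P=P_0$. Under $P_u$ we have $m=0$, $\tau\equiv bc/5$, $e_q\le b$ and $e_\mu\le c$, and the other errors vanish. The gap is $bc/5$.

*Step 4: the median term.* Let $a=c_0\epsilon_\pi$, which we may assume is positive. A median of three numbers is the largest of their pairwise minima, so we treat each pair.

1. Let $c=c_0(\epsilon_\mu\wedge\epsilon_\tau)$, $\pi=(1+aU)/2$ and $\mu=c(U-a)$, with uniform mediators. Then $\bar P=P_0$. Under $P_u$ we have $e_\mu,e_\tau\le c$ and $e_q=e_m=e_{\tau_n}=0$. The gap is $ac$.
2. Use the basic kernel with $\nu=0$, $y(x)=x/4$, $\ell=0$ and $b=c_0(\epsilon_\tau\wedge\epsilon')$. Under $P_u$ we have $e_\mu=e_q=0$ and $\tau=\tau_n=Uk_0/(4a)$, so $e_\tau,e_{\tau_n},e_m\lesssim b$ and $\theta=0$. Under $\bar P$ all errors vanish and $\theta=-k_0/4$. The gap is of order $ab$.
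3. Use the same kernel with $\ell=\ell_y$ and $b=c_0(\epsilon_\mu\wedge\epsilon')$. Under $P_u$ we now have $e_\tau=e_q=0$, $\mu^*=M_1/4$ and $e_\mu,e_{\tau_n},e_m\lesssim b$. The gap is $2\langle y\eta\rangle=k_0/2\asymp ab$.

*Step 5: the fifth-order term.* Use the basic kernel with $\nu=0$, $y=y_-$, $\ell=\ell_y$ and $(a,b,c)=c_0(\epsilon_\pi,\epsilon_m,\epsilon_\mu)$. Since $C_-(y_-)=0$, the fit $\mu^*$ is constant, and so is $\tau_n$. By Lemma A.2, both $P_u$ and $\bar P$ have

$$e_q=e_\tau=e_{\tau_n}=0,\qquad e_\pi\le a/2,\qquad e_m\le2b,\qquad e_\mu\lesssim c .$$

The gap is $2|\langle y_-\eta\rangle|\asymp ca^2b^2$.

*Step 6: the term $s\log d/N$.* In this step $Z$ is uniform on $\{-1,1\}^p$, where $p=d_1-1$, and $P_0$ is modified accordingly. Let $\xi$ have $s$ entries equal to $\alpha=(c_0\log p/N)^{1/2}$, at uniformly random positions, and zeros elsewhere. Then $r^2:=s\alpha^2\le c_0/\log N$.

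Let $L$ be $\xi^\top Z$ clipped to $[-1/4,1/4]$, and put $\vartheta=E[L\tanh L]$. Since $r^2-48r^4\le E[L^2]\le r^2$, we have $\vartheta\asymp r^2$. Define $\tilde P_\xi$ by $\pi=(1+\tanh L)/2$ and $\mu=L-\vartheta$, with uniform mediators. Let $P_\xi$ be $\tilde P_\xi$ conditioned on $|\xi^\top Z|\le1/4$.

The discarded event has probability at most $2e^{-1/(32r^2)}\le2N^{-2}$. By Cauchy–Schwarz, conditioning changes the design second moments by $o(1)$ in operator norm, so $P_\xi$ satisfies Assumption 1. All its working models are correct, with at most $s$ nonzero slopes. By symmetry, $\theta(P_\xi)=-\vartheta$.

The density of $\tilde P_\xi$ relative to $P_0$ is

$$\Lambda_\xi=\{1+(2A-1)\tanh L\}\{1+AY(L-\vartheta)\}.$$

Given $(A,Y)$, it has $P_0$-mean one and is a Lipschitz function of $\xi^\top Z$. Suppose the supports of $\xi$ and $\xi'$ share $J$ coordinates. Given $(A,Y)$ and these coordinates, $\Lambda_\xi$ and $\Lambda_{\xi'}$ are independent. The Efron–Stein inequality, applied to their conditional means, gives $E_{P_0}[\Lambda_\xi\Lambda_{\xi'}]\le1+C\alpha^2J$ for an absolute constant $C$.

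The overlap $J$ is hypergeometric. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) bounds one plus the $\chi^2$ divergence of the mixture from $P_0^{\otimes N}$ by

$$E\,e^{CN\alpha^2J}\le\exp\big(s^2p^{Cc_0-1}\big)\to1 .$$

Replacing $\tilde P_\xi$ by $P_\xi$ changes the total variation distance by at most $2/N$. The gap is $\vartheta\asymp s\log d/N$. ∎

## C Proofs of the results in Section 4

### C.1 The estimator and a comparison of two laws

By Assumption 1, the coefficients of $\pi_a^*,\pi_b^*,q^*$, and of $q$ when it is log-linear, lie in the ball $\mathbb B$ of radius $R=\sqrt K\log K$. Define

$$\operatorname{dist}(P,P')=\sup\big|(E_P-E_{P'})[1\{A=j\}\,e^{S^\top v}\zeta]\big|.$$

The supremum is over $j\in\{0,1\}$, $\|v\|\le2R$, and products $\zeta$ of two entries of $(H,M,Y)$. Recall that one entry of $H$ is $1$.

These functions are bounded and uniformly Lipschitz in $v$. The empirical law $P_N$ therefore satisfies $E\operatorname{dist}(P_N,P)\lesssim N^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By the Arzelà–Ascoli theorem, any class under consideration contains a finite $N^{-1}$-net for this distance.

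Let $\hat P$ be the point of the net closest to $P_N$, and set $\hat\theta=\theta(\hat P)$. Then $E\operatorname{dist}(\hat P,P)\lesssim N^{-1/2}$. It remains to bound $|\theta(P')-\theta(P)|$ in terms of $\lambda=\operatorname{dist}(P,P')$, for two laws in the class. Primes mark quantities of $P'$. Note that $\lambda\lesssim1$.

For $v\in\mathbb B$, define

$$F(v)=E[w_1e^{S^\top v}Y],\qquad G(v)=E[w_1e^{S^\top v}S]-E[w_0S],$$

$$\Sigma(v)=\nabla G(v),\qquad \gamma(v)=\Sigma(v)^{-1}\nabla F(v),\qquad \Gamma=E[(1-A)HS^\top].$$

The eigenvalues of $\Sigma(v)$ are bounded above and away from zero.

The coefficients $\beta_a,\beta_b$ of $\pi_a^*,\pi_b^*$ are the roots of

$$E[(1-A-Ae^{-X^\top\beta_a})X]\qquad\text{and}\qquad E[\{(1-A)e^{X^\top\beta_b}-A\}X].$$

These maps are strongly monotone on the ball of radius $R$, and they change by $O(\lambda)$ when $P$ is replaced by $P'$. So their roots change by $O(\lambda)$.

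Now $w_1=A(1+e^{-X^\top\beta_a})$ and $w_0=(1-A)(1+e^{X^\top\beta_b})$. It follows that $F$, $G$, $\gamma(\cdot)$, $\Gamma$ and $E[w_0S]$ differ from their primed versions by $O(\lambda)$, uniformly on $\mathbb B$. Since $\theta^*$ is the value of $F$ at the root of $G$,

$$|\theta^{*\prime}-\theta^*|\lesssim\lambda.\tag{C.1}$$

Next suppose that $q=e^{S^\top\beta}$. Put $B=G(\beta)$ and $\gamma=\gamma(\beta)$, so that $\mu^\circ=S^\top\gamma$. The function $\omega=E[w_1-w_0\mid X]$ satisfies $E[\omega X]=0$ and $\|\omega\|_2\lesssim e_\pi$, and $v^\top B=E[\omega f_v]$. Hence the $X$-coordinates of $B$ vanish, and

$$\|B\|\lesssim e_\pi e_m,\qquad |v^\top B|\lesssim e_\pi\|f_v\|_2,\qquad \kappa(P)\|f_v\|_2\lesssim\|\Gamma v\|.\tag{C.2}$$

The last inequality uses $\Gamma v=E[(1-A)Hf_v]$ and Assumption 2. Also $F(\beta)=E[w_1\tau]$, which equals $\theta$ when $e_\pi=0$ or $e_\tau=0$.

If $P\in\mathcal M_d$, then $f_\gamma$ is linear. Subtracting its coefficients from the $X$-coordinates of $\gamma$ gives a bounded vector $\tilde\gamma$ with $f_{\tilde\gamma}=0$. Thus $\Gamma\tilde\gamma=0$, and

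$$\gamma^\top B=0,\qquad \|\Gamma'\tilde\gamma\|\lesssim\lambda.\tag{C.3}$$

If $q'$ is also log-linear, then $\gamma^\top B'=\tilde\gamma^\top B'$. With $\Delta=\beta'-\beta$, strong monotonicity of $G$ gives

$$\|\Delta\|^2\lesssim\Delta^\top\{G(\beta')-G(\beta)\}\lesssim|\Delta^\top B|+|\Delta^\top B'|+\lambda\|\Delta\|.\tag{C.4}$$

### C.2 Proof of Theorem 4.1

We show that $|\theta'-\theta|\lesssim\lambda$ on the union. If both laws lie in $\mathcal M_{\rm MQR}$, this is (C.1). We may therefore assume that $P\in\mathcal M_d^+$.

*Case 1: $P'\in\mathcal M_a\cup\mathcal M_b'$.* Write $\mu'=S^\top\gamma'$. The function $\gamma'(\cdot)$ is then constant, so $\|\gamma-\gamma'\|\lesssim\lambda$. The normal equation for the intercept of $\mu^\circ$ and (C.3) give

$$\theta=F(\beta)=\gamma^\top(B+E[w_0S])=\gamma^\top E[w_0S].$$

On the other hand, $\theta'=\theta^{*\prime}=\gamma'^\top E'[w_0'S]$. The difference is $O(\lambda)$.

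*Case 2: $P'\in\mathcal M_c''\cup\mathcal M_d'\cup\mathcal M_d^+$.* In the first two classes $B'=0$. Hence (C.2) gives, in every case,

$$|v^\top B|\lesssim c_*\|\Gamma v\|,\qquad |v^\top B'|\lesssim c_*\|\Gamma'v\|.\tag{C.5}$$

Here and below, implied constants do not depend on $c_*\le1$.

We now use the normalization of the density ratios. The vector $Ae^{-X^\top\beta_a}H(q-1)$ has mean zero under $P$. The same vector with $q'$ in place of $q$ has mean zero under $P'$, and hence mean $O(\lambda)$ under $P$. Subtracting and expanding the exponential yields

$$O(\lambda)=E\big[Ae^{-X^\top\beta_a}Hq\,(e^{S^\top\Delta}-1)\big]=E\big[\pi e^{-X^\top\beta_a}Hf_\Delta\big]+O(\|\Delta\|^2).$$

Since $\pi e^{-X^\top\beta_a}=(1-\pi)+(\pi/\pi_a^*-1)$, we obtain

$$\|\Gamma\Delta\|\lesssim\lambda+\|\Delta\|^2+e_\pi\|f_\Delta\|_2\lesssim\lambda+\|\Delta\|^2+c_*\|\Gamma\Delta\| .$$

For small $c_*$, it follows that $\|\Gamma\Delta\|+\|\Gamma'\Delta\|\lesssim\lambda+\|\Delta\|^2$. Then (C.4) and (C.5) give $\|\Delta\|^2\lesssim\lambda+c_*\|\Delta\|^2$. Decreasing $c_*$ if necessary, we conclude that $\|\Delta\|^2\lesssim\lambda$.

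The function $F-\gamma^\top G$ has zero gradient at $\beta$. Therefore

$$\theta'-\theta=F(\beta')-F(\beta)+O(\lambda)=\gamma^\top(B'-B)+O(\lambda+\|\Delta\|^2)=\tilde\gamma^\top B'+O(\lambda).$$

This is $O(\lambda)$ by (C.3) and (C.5), which proves the risk bound.

*A law at which MQR is biased.* Start from the basic kernel with $\nu=0$, $y=y_+$, $\ell=\ell_y$ and $b=c=c_0$, and fix any $u$. Replace the mediator density $g_U$ by $g_U+bVM_1$, and multiply $\mu$ by $g_U/(g_U+bVM_1)$.

This changes neither $\tau$ nor the law of $(U,A,M,Y)$, and $q$ remains $1$. Since $C_+(y_+)=0$, the fit $\mu^\circ$ is constant. So the law lies in $\mathcal M_d$.

Among controls, the residual of $m_1$ after regression on $X$ is $(U+a)k_0/a+bV/3$, and its projection on $H$ is $bV/3$. As $k_0/a\le b/3$, we get

$$\kappa(P)^2\ge\frac{1/45}{1/9+1/45}=\frac16 .$$

Thus $P\in\mathcal M_d^+$ for small $a$. However, $\theta^*-\theta=-2\langle y_+\eta\rangle\ne0$. ∎

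### C.3 Proof of Theorem 4.2

The two laws in Step 2 of the proof of Theorem 3.1 lie in $\mathcal D$, so $\mathfrak R_N(\mathcal D)\gtrsim N^{-1/2}$. In part (a) we have $\mathcal D\subset\mathcal M_d^+$, and Theorem 4.1 applies. We turn to part (b).

*Step 1: the upper bound.* Let $P,P'\in\mathcal D$. By (C.2) and (C.4), $\|\Delta\|\lesssim\epsilon_\pi\epsilon_m+\lambda$. Writing $\mu^*=S^\top\beta_\mu^*$, we have

$$\gamma(v)=\beta_\mu^*+\Sigma(v)^{-1}E[w_1e^{S^\top v}S(\mu-\mu^*)].$$

So the first two derivatives of $\gamma(\cdot)$ are $O(\epsilon_\mu)$.

Put $v_r=\beta+r\Delta$ and $\bar\gamma=\{\gamma(\beta)+\gamma(\beta')\}/2$. Then $\Sigma(v_r)\Delta=\Sigma(\beta)\Delta+O(\|\Delta\|^2)$, and

$$\gamma(v_r)-\bar\gamma=(r-\tfrac12)\{\gamma(\beta')-\gamma(\beta)\}+O(\epsilon_\mu\|\Delta\|^2).$$

Since $r-\frac12$ integrates to zero,

$$F(\beta')-F(\beta)-\bar\gamma^\top\{G(\beta')-G(\beta)\}=\int_0^1\{\gamma(v_r)-\bar\gamma\}^\top\Sigma(v_r)\Delta\,dr=O(\epsilon_\mu\|\Delta\|^3).$$

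Using $\gamma^\top B=\gamma'^\top B'=0$, we arrive at

$$\theta'-\theta=\tfrac12(\gamma^\top B'-\gamma'^\top B)+O(\lambda+\epsilon_\mu\epsilon_\pi^3\epsilon_m^3).$$

By (C.2) and (C.3), the first cross term obeys two bounds:

$$|\gamma^\top B'|=|(\gamma-\gamma')^\top B'|\lesssim\epsilon_\mu\epsilon_\pi^2\epsilon_m^2+\lambda,\qquad |\gamma^\top B'|=|\tilde\gamma^\top B'|\lesssim\epsilon_\pi\lambda/\kappa .$$

The second requires $\kappa>0$. Both hold for $\gamma'^\top B$ by symmetry. Applying this to the estimator of Section C.1 for the class $\mathcal D$ proves the upper bound.

*Step 2: the confounded laws.* Let $a=c_0\epsilon_\pi$, $b=c_0\epsilon_m$, $c\le c_0\epsilon_\mu$ and $\nu=20\kappa/a$. With $c_1=c_0/40$ we have $\nu\le1/2$. Take the basic kernel with $y\in\{y_+,y_3\}$ and $\ell=\ell_y$, and add $M_2/4$ to $\mu$.

Under $P_u$ we have $q=1$ and $\tau\equiv\langle y(1+\eta)\rangle$. Because $C_+(y)=0$, the fit $\mu^\circ$ is a constant plus $M_2/4$, and its nested mean is constant. So $P_u\in\mathcal M_d$, and the three error bounds hold.

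The span of $H$ is that of $(X,V)$, and $E[U\mid A=0]=-a$. Among controls, the residual of $m_1$ after regression on $X$ is $m_1+k_0$. Its norm is at most $2k_0/a$, and its projection on $H$ is $-\nu k_1V$. Every $f_v$ is an orthogonal sum of a linear function and a multiple of this residual. By Lemma A.3,

$$\kappa(P_u)\ge\frac{\nu ak_1}{2\sqrt5\,k_0}\ge\frac{\nu a}{20}=\kappa .$$

Hence $P_u\in\mathcal D$.

*Step 3: the unconfounded law.* Modify $\bar P$ as follows. In both arms, give $M_2$ the density $1+3\delta VM_2$, independently of $M_1$ given $(A,X)$. Set

$$\mu=y(M_1)/j_V(M_1)+(M_2-\delta V)/4 .$$

Call this law $Q_\delta$, so that $Q_0=\bar P$. It has $\pi=1/2$, $q=e^{-2tM_1}$ and $\tau\equiv\langle y(1-\eta)\rangle$. Its mediator means $m_1=-k_0-\nu k_1V$ and $m_2=\delta V$ lie in the span of $H$, so $\kappa(Q_\delta)=1$.

Under the law weighted by $w_1q$, the variables $M_1-m_1$ and $M_2-m_2$ are centered and independent given $X$. The projection of $Y$ on $(X,V,M)$ under this law is therefore

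$$\tau+\gamma_1(M_1-m_1)+\tfrac14(M_2-m_2),\qquad \gamma_1=\frac{C_-(y)}{E[w_1q(M_1-m_1)^2]}.$$

The denominator is bounded below, and $\gamma_1$ does not depend on $\delta$.

Choose $\delta=4\gamma_1\nu k_1$. The coefficient of $V$ then vanishes, so this projection is $\mu^\circ$, and its nested mean is the constant $\tau$. Thus $Q_\delta\in\mathcal M_d$. By Lemma A.3, $|\delta|\lesssim\nu ct^2$. Hence $e_m\lesssim t$ and $e_\mu\lesssim c$, so $Q_\delta\in\mathcal D$. The gap between $P_u$ and $Q_\delta$ is $2|\langle y\eta\rangle|$.

*Step 4: the two lower bounds.* First take $y=y_3$ and $c=c_0\epsilon_\mu$. Then $\delta=0$, and Lemma A.1 applies directly. The gap is of order $\epsilon_\mu\epsilon_\pi^3\epsilon_m^3$.

Next take $y=y_+$ and $c=c_0\min\{\epsilon_\mu,(\nu t^2\sqrt N)^{-1}\}$. The $\chi^2$ divergence of $Q_\delta$ from $\bar P$ is $O(\delta^2)=O(c_0^2/N)$. For small $c_0$, their $N$-fold products are within total variation distance $1/10$. By Lemma A.1, the mixture of the $P_u^{\otimes N}$ is then within $1/5$ of $Q_\delta^{\otimes N}$. The gap is of order

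$$ct^2\asymp\min\{\epsilon_\mu\epsilon_\pi^2\epsilon_m^2,\ \epsilon_\pi/(\kappa\sqrt N)\}.\qquad∎$$

## D Proofs of the auxiliary lemmas

**Proof of Lemma A.1.** Divide $[0,1]$ into $5N^2$ equal intervals. On each, let $u$ equal an independent fair sign on the left half and the opposite sign on the right half. Extend $u$ evenly.

The law of the covariates does not depend on $u$. Except with probability at most $1/10$, the $N$ observed values of $|Z_1|$ fall in distinct intervals. Given such covariates, the $N$ values of $u(Z_1)$ are independent fair signs, as under $\bar P$. ∎

**Proof of Lemma A.2.** The function $\eta$ is odd and $j_V$ is even with $\langle j_V\rangle=1$, so $g_Uj_V$ is a density. The formula for $m_1$ follows by integration, and $|\eta|\le ab$ gives the bound on $e_m$.

Since $U/(1+aU)=(U-a)/(1-a^2)$, under $P_u$ we have

$$\tau=\langle y\rangle+\frac{U\langle y\eta\rangle}{a}-\frac{\ell(U-a)}{1-a^2}.$$

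For $\ell=\ell_y$ this equals $\langle y\rangle+\langle y\eta\rangle$, which proves (a).

Averaging over a fair sign gives $E_U[(1\pm aU)g_U]=1\pm\eta$ and $E_U[(1+aU)g_Uj_V\mu]=(1+\eta)y$. Together with $(1-\eta)/(1+\eta)=e^{-2tx}$, these identities prove (b). ∎

**Proof of Lemma A.3.** The expansions of $k_0$ and $k_1$ follow from $\eta=tx-t^3x^3/3+O(t^5)$.

By parity, $C_\pm(\chi)=\pm k_1$ and $C_\pm(x)=1/3-k_0^2$. Put

$$\rho=\frac{k_1}{1/3-k_0^2}\asymp t,\qquad y_\pm=c(\chi\mp\rho x).$$

The stated covariances follow, and $\langle y_\pm\eta\rangle=\mp c\rho k_0$ has order $ct^2$.

For odd $y$, both $C_+(y)$ and $C_-(y)$ equal $\langle yx\rangle-k_0\langle y\eta\rangle$. They vanish for $y_3=c(x^3-\rho_3x)$, where

$$\rho_3=C_+(x^3)/C_+(x)=3/5+O(t^2).$$

Substituting $\langle y_3x\rangle=k_0\langle y_3\eta\rangle$ into the expansion of $\langle y_3\eta\rangle$ gives

$$(1-tk_0)\langle y_3\eta\rangle=-\frac{t^3}{3}\langle y_3x^3\rangle+O(ct^5)=-\frac{4}{525}\,ct^3+O(ct^5).\qquad∎$$
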